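# How much pattern matching can add to frequency prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A gambler bets on the successive letters of a binary sequence. Ryabko's method $\rho$, a mixture of frequency estimates of all orders, is optimal for stationary ergodic sources. He proposed to look for the advantage of pattern recognition on sets which are invisible to such sources, and to measure these sets by their Hausdorff dimension. We compare $\rho$ with the basic kind of pattern recognition, the copying of earlier subwords. Suppose that the first $n$ letters can be cut into at most $(\alpha+o(1))n/\log n$ Lempel–Ziv (LZ77) phrases, so that copying wins at least $1-\alpha$ bits per letter. Without any probabilistic assumption, we show that $\rho$ also wins exponentially if $\alpha<1$, and wins at the maximal rate if $\alpha=0$.

For the worst-case rate $\Phi(\alpha)$ of $\rho$ on these sequences we obtain
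$$1-\Phi(\alpha)\sim\sqrt{\tfrac{\alpha}{2}\log\tfrac1\alpha}\quad(\alpha\to0),\qquad \Phi(1-\beta)\sim\log\tfrac32\cdot\frac{\beta\log\log(1/\beta)}{\log(1/\beta)}\quad(\beta\to0).$$
Both asymptotics are attained on invisible sets of the largest possible dimension $\alpha$. There is no converse: $\rho$ can win at the maximal rate on a sequence which has asymptotically as many phrases as fair coin tossing.

## 1 Introduction

We use the game considered by Ryabko in [14], with the alphabet $\{0,1\}$. Before each letter of $x=x_1x_2\ldots$ is revealed, a gambler divides his capital between 0 and 1. The stake on the correct letter is doubled and the other is lost. A prediction method can be identified with a measure $\gamma$ on $\{0,1\}^\infty$ whose conditional probabilities are the stakes. Its result on $x|_1^n=x_1\ldots x_n$ is measured by the exponent of the capital,
$$L_\gamma(x|_1^n)=1+\frac1n\log\gamma(x|_1^n).$$
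Throughout, $\log=\log_2$ and $y_+=\max(y,0)$.

The method $\rho$ of [13, 14] mixes frequency estimates of the conditional probabilities of all orders. For a stationary ergodic source of entropy $h$, almost surely $L_\rho\to1-h$, and no method has a larger limit [14, Theorem 1]. Such sources therefore cannot reveal any benefit of pattern recognition. For this reason Ryabko turns to *invisible* sets, which have measure zero for every stationary ergodic source. He exhibits invisible sets of Hausdorff dimension $\alpha$ on which some algorithm attains the exponent $1-\alpha$. His theorems do not say how much of this exponent $\rho$ would miss.

We study that question for patterns which consist of repetitions. Let $z(u)$ be the least number of phrases into which a word $u$ can be cut so that each phrase is a single letter or has an occurrence starting earlier. This is the size of the LZ77 parsing. Put
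$$r(u)=\frac{z(u)\log|u|}{|u|}.$$
Up to $o(1)$, this is the compression ratio of LZ77 with pointers of fixed length, and $r(u)\le1+o(1)$ for all words [11]. A simple copying method attains the exponent $1-r-o(1)$. We shall estimate
$$\Phi(\alpha)=\inf\Big\{\liminf_n L_\rho(x|_1^n):\ \limsup_n r(x|_1^n)\le\alpha\Big\}.$$

In Section 2 we show that $\Phi(0)=1$ and that $\Phi(\alpha)>0$ for all $\alpha<1$. Thus frequencies detect every sequence with ratio bounded below 1. In Section 3 we describe invisible sets on which they nevertheless collect only a part of the possible win. The bounds agree at both ends of the range:
$$1-\Phi(\alpha)\sim\sqrt{\frac\alpha2\log\frac1\alpha}\qquad(\alpha\to0),\tag{1}$$
$$\Phi(1-\beta)\sim\kappa\,\beta\,\frac{\log\log(1/\beta)}{\log(1/\beta)}\qquad(\beta\to0),\qquad\kappa=\log\frac32.\tag{2}$$
The constant $\kappa$ is the win on a letter whose context has been seen once before with the same continuation, since the stake is then $3/4$. We do not determine $\Phi$ exactly at intermediate values of $\alpha$.

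The classical inequalities go in the other direction: Lempel–Ziv codes do as well as Markov models of any fixed order [7, 17]. For bounded orders no converse is possible. Lathrop and Strauss [10] found a normal sequence which LZ78 compresses. Ryabko [15] found sets of large dimension which are detected by LZ77 but not by $\rho$ restarted at fixed intervals. Our lower bound shows that the picture changes when $\rho$ is not restarted.

Jordon and Moser [5] constructed a sequence on which PPM\*, a frequency method of unbounded order, has compression ratio 0 while LZ78 has ratio 1. Their sequence consists of repeated de Bruijn words and has $r\to0$. Theorem 3 below gives the corresponding separation of $\rho$ from LZ77. Predictors designed specially around Lempel–Ziv parsings are studied in [4, 8]. We know of no earlier lower bound for $\rho$ which is positive for all $\alpha<1$.

## 2 A lower bound which holds for every sequence

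We first describe the two methods. The method $\rho_k$ stakes $1/2$ on each of the first $k$ letters. Afterwards it looks at the *context* $v$, formed by the last $k$ letters, and stakes the share
$$\frac{\tau_{va}+1/2}{\tau_{v0}+\tau_{v1}+1}$$
on the letter $a$. Here $\tau_w$ is the number of occurrences of $w$ so far. This is the Krichevsky–Trofimov estimate [9]. Then
$$\rho=\sum_{k\ge0}\lambda(k)\rho_k,$$
where $\lambda$ is a probability distribution with $-\log\lambda(k)=O(\log(k+2))$. For $|u|=n$ and $k\ge n$ we have $\rho_k(u)=2^{-n}$. Hence
$$L_\rho(u)=G(u)+O\Big(\frac{\log n}n\Big),\qquad\text{where } G(u)=\max_kL_{\rho_k}(u)\in[0,1].\tag{3}$$

The copying method $\pi$ is the law of a sequence generated phrase by phrase. The first phrase is a fair bit. Each later phrase is, with probability $1/2$, a fair bit. Otherwise it is copied from a uniformly chosen earlier starting position, overlaps being allowed, and has length $\ell$ with probability $1/(\ell(\ell+1))$. This measure is computable.

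Within the first $n$ letters, a prescribed admissible phrase of length $\ell$ has probability at least $1/(4n\ell^2)$. By concavity, $-\log\pi(u)\le z(\log n+2+2\log(n/z))$ with $z=z(u)$. Since $z=O(n/\log n)$,
$$L_\pi(u)\ge1-r(u)-o(1).\tag{4}$$

Our bound uses only one property of the parsing. Following Kempa and Prezza [6], call a set of positions of $u$ an *attractor* if every nonempty subword has an occurrence which covers one of these positions. The last positions of the phrases form an attractor, because the leftmost occurrence of a subword cannot avoid them. The same holds for LZ78, and [6] treats other dictionary codes.

Define
$$F(s)=s\Big(1+\frac12\log\frac1s\Big),\qquad0\le s\le1.$$
This function is increasing and concave, with $F(0)=0$ and $F(1)=1$.

**Theorem 1** *Let $0\le\alpha<1$ and $\beta=1-\alpha$. Let $u$ run through a sequence of binary words whose lengths $n$ tend to infinity and which have attractors of size at most $(\alpha+o(1))n/\log n$. (This holds if $\limsup r(u)\le\alpha$.) Then every limit point $G$ of $L_\rho(u)$ satisfies*

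*i)* $\displaystyle\int_0^1(1-G-F(s))_+\,ds\le\alpha$;

*ii)* $\displaystyle G\ln\frac1\theta\ \ge\ \beta\Big(\kappa\ln\frac{\beta}{G+\theta}-1-\kappa\Big)$ *for every $\theta\in(0,1)$.*

All three theorems are proved in the Appendix. Part i) combines two known observations: the empirical entropies of all orders sum to at most $\log n$ (see Dębowski [3]), and a word with few phrases has few distinct subwords [6, 12]. It gives no information when $\alpha$ is near 1. Part ii) needs a different argument, which averages over the orders between $\log n$ and $2\log n$ with harmonic weights.

Let $\varphi(\alpha)$ be the least $G\in[0,1]$ which satisfies i) and ii). It exists because the solutions form a closed set containing 1, and Theorem 1 gives $\Phi\ge\varphi$. By i), $\varphi(0)=1$. Letting $\theta\to0$ in ii) excludes $G=0$, so $\varphi(\alpha)>0$ for every $\alpha<1$.

The integral in i) is a strictly increasing function of $t=1-G$. If $F(s_0)=t$, it equals $ts_0/2-s_0^2(\log e)/8$. As $t\to0$ we have $s_0\sim2t/\log(1/t)$, so the integral is asymptotic to $t^2/\log(1/t)$. Therefore
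$$1-\varphi(\alpha)\le(1+o(1))\sqrt{\tfrac\alpha2\log\tfrac1\alpha}\qquad(\alpha\to0).\tag{5}$$

For small $\beta$ put $R=\ln(1/\beta)$ and $\theta=\beta/R$. If $G\le\beta(\ln R)/R$, then ii) gives $G(R+\ln R)\ge(\kappa-o(1))\beta\ln R$. Since $\kappa<1$, in either case
$$\varphi(1-\beta)\ge(\kappa-o(1))\,\beta\,\frac{\ln R}{R}\qquad(\beta\to0).\tag{6}$$

## 3 The extremal sets

By (4), the sequences with $\limsup r\le\alpha$ form a set of Hausdorff dimension at most $\alpha$. The next theorem shows that (5) and (6) cannot be improved, even after discarding a set of smaller dimension.

**Theorem 2** *For every $\alpha\in(0,1)$ there are a number $\psi(\alpha)<1-\alpha$ and a set $W_\alpha\subset\{0,1\}^\infty$ such that*

*i) every $x\in W_\alpha$ satisfies*
$$r(x|_1^n)\to\alpha,\qquad L_\pi(x|_1^n)\to1-\alpha,\qquad\limsup_n L_\rho(x|_1^n)\le\psi(\alpha);$$

*ii) $\dim_H W_\alpha=\alpha$, and every method $\gamma$ has $\limsup_n L_\gamma(x|_1^n)\le1-\alpha$ for some $x\in W_\alpha$;*

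*iii) $\mu(W_\alpha)=0$ for every stationary ergodic measure $\mu$;*

*iv) the relations (1) and (2) hold with $\psi$ in place of $\Phi$.*

Since $\varphi\le\Phi\le\psi$, Theorems 1 and 2 prove (1) and (2).

On $W_\alpha$ copying is an optimal method. The ratio of the exponent of $\rho$ to the optimal exponent tends to zero as $\alpha\to1$. As $\alpha\to0$, the shortfall of $\rho$ from the exponent 1 exceeds the square root of the optimal shortfall. Both examples mix several kinds of text, chosen so that no single order suits all of them.

It remains to ask whether a win of $\rho$ forces a small number of phrases. It does not.

**Theorem 3** *There is a binary sequence $x$ with $L_\rho(x|_1^n)\to1$ and $r(x|_1^n)\to1$.*

## 4 Appendix

### Facts about the methods $\rho_k$

On a set of positions, the *loss* of a method is the sum of $-\log p$ over its stakes $p$ on the correct letters. Its *gain* is the sum of $\log(2p)$.

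The method $\rho_k$ is a Bayesian mixture of Markov chains of order $k$ [9]. Consequently:

**(M)** On any stretch after the first $k$ letters, the product of the stakes of $\rho_k$ is at most the largest conditional probability which a Markov chain of order $k$ gives to that stretch.

Put $g(N)=\sum_{i=1}^N\log\frac{i}{i-1/2}=\log\big(4^N/\binom{2N}N\big)$. For $N\ge1$,
$$\tfrac12\log N\le g(N)\le1+\tfrac12\log N,\qquad g(N)\le N,\qquad g(N+1)-g(N)\le1-\kappa.$$
By concavity, if $d$ positive integers $N_i$ have sum at most $n$, then
$$\sum_i g(N_i)\le nF(d/n).\tag{7}$$

Suppose that a context is followed $i$ times by 0 and $j$ times by 1. The loss on these letters depends only on $(i,j)$ and increases in both arguments. It is at most $Nh(i/N)+g(N)$, where $N=i+j$ and $h$ is the binary entropy. This is the standard pointwise bound for the Krichevsky–Trofimov estimate [2, Chapter 6].

Now read a word $u$ of length $n$ cyclically. Let $N(v)$ count the cyclic occurrences of $v$, and let $d_k$ be the number of words of length $k$ with $N(v)>0$. Choose a position $I$ uniformly and put
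$$X_t=u_{I+t},\qquad H_k=H(X_k\mid X_0,\ldots,X_{k-1}).$$
The chain rule gives $\sum_kH_k\le\log n$. Cyclic counts dominate the ordinary ones, so for $k\le n$,
$$nG(u)\ \ge\ n-k-nH_k-\sum_{|v|=k}g(N(v))\ \ge\ n\big(1-H_k-F(d_k/n)\big)-k.\tag{8}$$

### Proof of Theorem 1

By (3), we may pass to a subsequence on which $G(u)\to G$. Add the position $n$ to the attractor, and call the resulting set $\Gamma$. Every nonempty cyclic subword of length at most $n$ now has an occurrence which covers a point of $\Gamma$. In particular, $d_k\le k|\Gamma|$ for $1\le k\le n$.

*Part i).* Fix $\alpha'>\alpha$. For large $n$ and $1\le k\le(\log n)/\alpha'$, inequality (8) gives, uniformly in $k$,
$$H_k\ge\big(1-G-F(\alpha'k/\log n)\big)_+-o(1).$$
Sum over these $k$ and use $\sum H_k\le\log n$. The Riemann sums show that the integral is at most $\alpha'$. Let $\alpha'\to\alpha$.

*Part ii).* Put $m=\lfloor\log n\rfloor$ and
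$$c_k(i)=\log N(u_i\ldots u_{i+k-1}),\qquad \iota_k(i)=c_k(i)-c_{k+1}(i)\ge0,$$
with $c_0(i)=\log n$. Thus $\iota_k(i)$ is the loss on $u_{i+k}$ of the *empirical forecast* $N(va)/N(v)$ of order $k$.

We shall twice attach to the positions labels $\Lambda(i)$ which take $O(m^2)$ values. Write $H_k^\Lambda=H(X_k\mid X_0,\ldots,X_{k-1},\Lambda(I))$. The differences $H_k-H_k^\Lambda$ are nonnegative, and the chain rule for mutual information gives
$$\sum_k(H_k-H_k^\Lambda)\le H(\Lambda(I))=O(\log m).\tag{9}$$
Moreover, $H_k^\Lambda$ is at most the mean loss of any forecast of $X_k$ from $X_0,\ldots,X_{k-1}$ and $\Lambda(I)$.

**Step 1.** *If the intervals $[i,i+m)$, $i\in B$, are disjoint and lie in $[1,n]$, then*
$$\sum_{i\in B}c_m(i)\le(G+o(1))n.\tag{10}$$

Let $\Lambda(i)$ list the offsets $t\in[0,m]$ for which $i+t\in B$ cyclically. There are at most two of them. By (9), some $k\in[m-2\sqrt m,\,m-\sqrt m]$ has $H_k-H_k^\Lambda=o(1)$. Since $d_k\le2^k=o(n)$, inequality (8) gives $H_k^\Lambda\ge1-G-o(1)$.

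If $I+k=i+t$ with $i\in B$ and $0\le t<k$, predict $X_k$ by the empirical forecast of order $t$. Otherwise stake $1/2$. The label determines which rule applies, so
$$nH_k^\Lambda\le n-k|B|+\sum_{i\in B}\big(\log n-c_k(i)\big)\le n-\sum_{i\in B}c_m(i)+(2\sqrt m+1)|B|.$$
As $|B|\le n/m$, this proves (10).

**Step 2.** Consider the maximal intervals of $[1,n]$ which avoid $\Gamma$. Call those longer than $m$ *gaps*, and write their lengths as $m+e_j$. There are at most $|\Gamma|$ maximal intervals, so
$$E:=\sum_je_j\ge n-(m+1)|\Gamma|\ge(\beta-o(1))n.$$
Let $Z_j$ consist of the first $e_j$ positions of gap $j$, and let $D_j$ be the mean of $c_m$ over $Z_j$. Put
$$f_j=\min(e_j,m),\qquad b_j=\lceil D_j+\theta m\rceil.$$

The set $Z_j$ splits into $f_j$ residue classes modulo $m$. On one of them the sum of $c_m$ is at least $e_jD_j/f_j$. Applying (10) to the union of these classes, we get $\sum_je_jD_j/f_j\le(G+o(1))n$. Also $\sum_jme_j/f_j=\sum_j\max(e_j,m)\le n$. Hence
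$$V:=\sum_j\frac{e_jb_j}{f_j}\le(G+\theta+o(1))n.\tag{11}$$

**Step 3.** For $1\le t\le m$, let $S_t$ be the set of those $i$ for which $[i,i+m+t]$ lies in a gap $j$ with $b_j\le t$. We claim that
$$nG(u)\ge\kappa|S_t|-\sum_{i\in S_t}\iota_{m+t}(i)-n\varepsilon_t,\qquad\text{where }\varepsilon_t\ge0,\quad\sum_{t=1}^m\varepsilon_t=O(\log m).\tag{12}$$

Label a position in gap $j$ by $b_j$ and by its distance to the end of the gap, truncated at $2m+1$. Give all other positions a blank label. These labels determine membership in every $S_t$.

Let $k=m+t$. For a word $v$ of length $k$ with $N(v)>0$, let $N'(v)$ count its occurrences which start outside $S_t$. One occurrence covers a point of $\Gamma$, so $N'(v)\ge1$. Every further occurrence increases $N-g(N)$ by at least $\kappa$. Thus
$$n-\sum_vg(N(v))\ge\kappa|S_t|+\sum_v\big(N'(v)-g(N'(v))\big).$$

Call $v$ *branching* if both $v0$ and $v1$ occur. There are $d_{k+1}-d_k$ such words. When $I\in S_t$, use the empirical forecast of order $k$. When $I\notin S_t$, stake $1/2$ after a branching context, and stake everything on the only possible letter after any other context. This gives
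$$nH_k^\Lambda\le\sum_{i\in S_t}\iota_k(i)+\sum_{v\text{ branching}}N'(v).$$

Substitute both estimates into the first inequality of (8). Discard the nonnegative terms $N'(v)-g(N'(v))$ of the nonbranching words, and apply (7) to the branching ones. We obtain (12) with
$$\varepsilon_t=\frac kn+(H_k-H_k^\Lambda)+F\Big(\frac{d_{k+1}-d_k}n\Big).$$
The differences $d_{k+1}-d_k$ sum to at most $n$. By concavity, the last terms therefore sum to at most $mF(1/m)=O(\log m)$. Together with (9), this proves the claim.

**Step 4.** Divide (12) by $t$ and sum over $\lceil\theta m\rceil\le t\le m$. The left side becomes $(G\ln(1/\theta)+o(1))n$, and the errors contribute $o(n)$.

For each $i$ we have $\sum_{t\ge1}\iota_{m+t}(i)\le c_m(i)$. So a gap with $b_j\le f_j$ contributes at least
$$\kappa\sum_{t=b_j}^{f_j}\frac{e_j-t}t-\frac1{b_j}\sum_{i\in Z_j}c_m(i)\ \ge\ e_j\Big(\kappa\ln\frac{f_j}{b_j}-\kappa-1\Big).$$
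A gap with $b_j>f_j$ contributes zero, which is also at least the last expression. By the log-sum inequality, $\sum_je_j\ln(f_j/b_j)\ge E\ln(E/V)$. Hence
$$G\ln\frac1\theta+o(1)\ge\frac En\Big(\kappa\ln\frac EV-1-\kappa\Big).$$
If the right side of ii) is not positive, there is nothing to prove. Otherwise ii) follows from $E\ge(\beta-o(1))n$ and (11). ∎

### The common scheme of the examples

Each example is a random concatenation of independent words, called *rounds*. For every sufficiently large $m$ in turn, we write $m$ rounds of *level* $m$. Each has length $T=T_m\sim Cm^32^m$, with a constant $C$. Until the final evaluation of $\psi$ in each construction, all other parameters are fixed and $m\to\infty$.

If position $n$ lies on level $m$, then $n=\Theta(m^42^m)$. Thus $\log n\sim m$, one round has length $o(n)$, and the levels below $m-s$ occupy a fraction $O(2^{-s})$ of the prefix.

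By the Borel–Cantelli lemma, an event of probability $O(m^{-3})$ in each round almost surely happens only finitely often. Markov's inequality then gives:

**(B)** If each member of a family attached to a round is bad with probability $O(m^{-4})$, then almost surely, in all late rounds, the proportion of bad members is at most $1/m$.

**Lemma 1** *Let $\psi<1-\alpha$. Suppose that almost surely the rounds $w$ satisfy*

*(a) $z(w)\le(\alpha+o(1))T/m$;*

*(b) the probability of $w$ is at most $2^{-(\alpha-o(1))T}$;*

*(c) the gain of $\rho_k$ during the round is at most $(\psi+o(1))T$, uniformly in $k$.*

*Then the set $W_\alpha$ of all sequences which satisfy i) of Theorem 2 also satisfies ii) and iii).*

*Proof.* Let $P$ be the law of the concatenation. Summing over the rounds and using (3), we find that almost surely
$$\limsup r(x|_1^n)\le\alpha,\qquad P(x|_1^n)\le2^{-(\alpha-o(1))n},\qquad\limsup L_\rho(x|_1^n)\le\psi.$$
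For any method $\gamma$, the event $\gamma(x|_1^n)>n^2P(x|_1^n)$ has probability at most $n^{-2}$. Hence $\limsup L_\gamma\le1-\alpha$ almost surely. Taking $\gamma=\pi$ and using (4), we get $r\to\alpha$ and $L_\pi\to1-\alpha$. So $P(W_\alpha)=1$, and the second half of ii) follows.

For the dimension we use Billingsley's comparison principle [1]. A set on which some measure gives the prefixes mass at least $2^{-(\alpha+o(1))n}$ has dimension at most $\alpha$. A set of positive measure on which this mass is at most $2^{-(\alpha-o(1))n}$ has dimension at least $\alpha$. Apply the first statement to $\pi$ and the second to $P$.

Finally, $\lim L_\pi>\limsup L_\rho$ on $W_\alpha$. By [14, Theorem 1], this has probability zero for every stationary ergodic source. ∎

A *window* is an interval of positions together with the letters in it.

**Lemma 2** *Suppose that every letter is either a constant or a copy of one of a family of independent fair bits, called variables. Let $U$ and $V$ be windows of equal length, with no variable repeated in $U$. Let $d$ be the number of places at which $U$ has a variable and $V$ does not have the same variable. Then $U$ and $V$ spell the same word with probability at most $2^{-d/2}$. If they share no variable, the probability is at most $2^{-d}$.*

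*Proof.* For the second statement, condition on $V$. For the first, draw an arrow from each of the $d$ variables to the variable or constant which faces it in $V$. There are no loops, and at most one arrow leaves each vertex. So the cycles are disjoint and have length at least two. Deleting one arrow from each cycle leaves a forest with at least $d/2$ arrows. Given the values of the roots, equality of the windows prescribes the value of every other vertex of this forest. ∎

### Proof of Theorem 2

**Small $\alpha$.** For an integer $Q\ge4$ put $s=\lfloor\frac12\log Q\rfloor$, so that $s\le g(Q)$. Choose the largest $Q$ with
$$Q^2+sQ(Q+1)/2\le1/\alpha.$$
Let $M=m^22^m$ and $T=\lceil Mm/\alpha\rceil$. Let $B$ be a de Bruijn word of order $m$, that is, a cyclic word of length $2^m$ which contains every word of length $m$ once. Obtain $B_q$ by repeating each letter of $B$ exactly $q$ times. A round has three parts:

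1. For $q=1,\ldots,Q$, the word $B_q$ written $sm^3$ times. The total length is $sMmQ(Q+1)/2$.
2. The word $Y^Q$, where $Y=v_1^Qv_2^Q\ldots v_M^Q$ and the $v_i$ are independent uniform words of length $m$. Its length is $Q^2Mm$.
3. Zeros, up to length $T$.

*Conditions (a) and (b).* Parts 1 and 3 need $O(2^m)$ phrases. In the first $Y$, a word $v_i^Q$ is one phrase if the value of $v_i$ has appeared before, and needs at most $m+1$ phrases otherwise. The remaining copies of $Y$ form one phrase. So $z(w)\le M+O(m2^m)$, which gives (a). The probability of a round is $2^{-Mm}$, which gives (b).

*The loss in part 1.* Suppose that $k\le q(m-1)$. In each copy of $B_q$ after the first, consider the first letters of the $2^m$ groups of $q$ equal letters. The context of such a letter is determined by the preceding $m-1$ letters of $B$. Hence these positions split into pairs with equal contexts and opposite letters.

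A Markov chain of order $k$ gives each pair a factor at most $1/4$. By (M), the loss for this $q$ is at least $(sm^3-1)2^m=(1-o(1))sMm$. This applies to at least $(Q-k/(m-1))_+$ values of $q$.

*The loss in part 2.* The word $v_iv_{i+1}$ occurs at the junction of $v_i^Q$ and $v_{i+1}^Q$ in each copy of $Y$. Call $i$ *good* if it has no other occurrence up to the end of the round.

A window which shares no variable with the junction matches it with probability at most $2^{-2m}$. There are $O(m)$ other windows. Except for the $Q$ junctions themselves, none of them has an identical variable in the same place in both halves, so $d\ge m$ in Lemma 2. Thus $i$ is bad with probability $O(m2^{-m/2})$. By (B), all but $o(M)$ indices are good.

Take a good $i\le M-2$ and one of the first $\min(k-2m,Qm)_+$ letters after the junction word. Its context contains that word. In the $j$-th copy of $Y$ this context has therefore been seen at most $j-1$ times, and the stake is at most $(j-1/2)/j$. The same bound holds if $\rho_k$ is still making its initial even stakes. Over the $Q$ copies the loss on this letter is at least $g(Q)\ge s$. Different $i$ give disjoint sets of positions.

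*Condition (c).* Adding the two estimates, we find that for every $k$ the loss in the round is at least
$$sMm\Big[\Big(Q-\frac km\Big)_++\min\Big(\frac km-2,\,Q\Big)_+-o(1)\Big]\ge sMm\,(Q-2-o(1)).$$
So (c) holds with $1-\psi=\alpha s(Q-2)>\alpha$. As $\alpha\to0$ we have $\alpha\sim2/(sQ^2)$ and $s\sim\frac14\log(1/\alpha)$. Hence
$$1-\psi\sim\sqrt{2\alpha s}\sim\sqrt{\tfrac\alpha2\log\tfrac1\alpha}.$$

**$\alpha$ close to 1.** Put $\beta=1-\alpha$, $R=\lceil\ln(1/\beta)\rceil$ and $J=\lceil\beta^{-3}\rceil$. For the integers $j$ with $\beta J\le j\le J/R^2$ define
$$\eta_j=\frac jJ,\qquad w_j=\frac{\sigma}{j\eta_j},$$
where $\sigma$ is determined by
$$\sum_jw_j\Big(\eta_j+\frac{R\eta_j}{1+R\eta_j}\Big)=\beta.\tag{13}$$
As $\beta\to0$ we have $\sum_j1/j\sim R$ and $R\eta_j\le1/R$, so $\sigma\sim\beta/R^2$. Moreover, $w_j\le\sigma\beta$ and $\sum_jw_j=O(\sigma/\beta)$. Take $\beta$ small enough that $\sum_jw_j<1/2$.

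Fix $\varepsilon>0$ so small that the intervals
$$\Delta_j=\Big[\frac{1-\varepsilon}{1-\eta_j},\ \frac{1+\varepsilon}{1-\eta_j}\Big]$$
are pairwise disjoint and $1+\varepsilon<(1-\eta_j)(1+R\eta_j)$ for all $j$.

Let $T=m^32^m$. A *chunk of type $j$* has length $\ell_j=J\lceil(1+R\eta_j)m/J\rceil$. It consists of groups of $J$ letters, each made of $j$ zeros followed by $J-j$ independent fair bits. For each $j$, write $M_j=\lfloor w_jT/\ell_j\rfloor$ independent chunks of type $j$, which form the *original*. Then write the same chunks in a uniformly random order, which gives the *copy*. When all $j$ have been treated, fill the round with fair bits.

*Condition (a).* Cut the original of type $j$ into blocks of $\lfloor m/(J-j)\rfloor$ groups. A block has at most $2^m$ possible values. Spell out the first occurrence of each value letter by letter, and use one phrase for every other block. This takes $(w_j(1-\eta_j)+o(1))T/m$ phrases. Treat the filling in the same way, with $j=0$. The copy needs at most $M_j$ phrases. By (13), the total is $(\alpha+o(1))T/m$.

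*Condition (b).* A chunk contains at least $(1+\varepsilon)m$ fair bits. By (B), at most $M_j/m$ chunks of an original share their value with another one. The probability of the copy, given the original, is then at most
$$\lceil M_j/m\rceil!\,/\,M_j!=2^{-(1+o(1))M_jm}.$$
Each fair bit of the originals and of the filling contributes a factor $1/2$. Now (13) gives (b).

*The gain outside the copies.* Each fair bit of the originals and of the filling is uniform given the preceding letters. So the factor by which $\rho_k$ multiplies its capital on these bits has mean 1, and it exceeds $2^{2m}$ with probability at most $2^{-2m}$. Only $O(m^42^m)$ orders can make uneven stakes in the round. Hence, almost surely in all late rounds, every order gains at most $2m$ on these bits. The prescribed zeros of the originals add at most $\sum_jw_j\eta_jT$.

*The gain on the copy of type $j$.* There are three cases.

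*Case 1: $k/m\in\Delta_j$.* For a given $k$ this happens for at most one $j$. The gain is at most the length of the copy, which is at most $\sigma\beta T$.

*Case 2: $k/m$ lies below $\Delta_j$.* Then $k\le k^-=\lfloor(1-\varepsilon)m/(1-\eta_j)\rfloor$. Taken alone, the copy $y$ is uniformly distributed on a set of $2^{(1-\eta_j)|y|}$ words. Let $p(y)$ be the largest probability which a Markov chain of order $k^-$ gives to $y$, conditionally on its first $k^-$ letters.

Only $O(2^{(1-\varepsilon)m})$ words of length $k^-+1$ fit the pattern of zeros. Classify the possible $y$ by their first $k^-$ letters and by the counts of these words. There are $2^{o(T)}$ classes. The words of one class have a common maximizing chain, so their values $p(y)$ sum to at most 1. Thus the mean of $p(y)$ is at most $2^{-(1-\eta_j)|y|+o(T)}$.

Almost surely, in all late rounds, $p(y)$ is at most $2^m$ times its mean. By (M), every order $k\le k^-$ gains at most $(w_j\eta_j+o(1))T$.

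*Case 3: $k/m$ lies above $\Delta_j$.* Then $k\ge k^+=\lceil(1+\varepsilon)m/(1-\eta_j)\rceil$, and $k^+<\ell_j$ for large $m$. Take a chunk of the copy other than the first. Call a window of length $k^+$ *inner* if it lies in this chunk. Call it *crossing* if it crosses the left end of the chunk with at least $\sqrt m$ letters on each side. The chunk is *good* if no crossing window has occurred earlier, and each inner window has occurred earlier only at its place in the original.

With probability at most $1/M_j$, the chunk has the same predecessor in the copy as in the original. Fix permutations for which this is not so. Compare an inner or crossing window $U$ with an earlier window $V$, other than the original of an inner $U$.

- If they share no variable, they match with probability $O(2^{-(1+\varepsilon)m})$.
- There are $O(m)$ other windows $V$. For an inner $U$, such a $V$ has no identical variable in the same place. For a crossing $U$, it can have them on only one side of the boundary. In both cases $d\ge\sqrt m/2-J$ in Lemma 2.

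There are $O(m)$ choices of $U$, so the chunk is bad with probability $O(m^22^{-\sqrt m/4})$. By (B), the bad chunks occupy $o(T)$ positions.

Consider a letter of a good chunk which is preceded by $i$ letters of that chunk. If $i\ge k$, its context contains an inner window and has been seen at most once, so the gain is at most $\kappa$. If $\sqrt m\le i\le k-\sqrt m$, the context contains a crossing window, so the stake is $1/2$. (It is also $1/2$ if fewer than $k$ letters have been written.) Only $O(\sqrt m)$ values of $i$ remain. Hence the gain on the copy is at most
$$\kappa M_j(\ell_j-k)_++o(T).$$

Since $k>m$, this is at most $(\kappa Rw_j\eta_j+o(1))T=(\kappa\sigma R/j+o(1))T$. It is $o(T)$ unless $k/m\le1+R\eta_j$. In the present case we also have $k/m>1+\eta_j$. So for a given $k$, the types which contribute lie in an interval of the form $[y,Ry)$, and the sum of $1/j$ over them is at most $1+\ln R$.

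*Condition (c).* Altogether, (c) holds with
$$\psi=2\sigma\sum_j\frac1j+\sigma\beta+\kappa\sigma R(1+\ln R)\ \sim\ \kappa\beta\,\frac{\ln R}R\qquad(\beta\to0).$$
This is the asymptotics (2), and $\psi<\beta$ for small $\beta$.

**The remaining $\alpha$.** Take the first construction with a small $\alpha_0<\alpha$. Append fair bits to each round, so that the old round forms the fraction $f=(1-\alpha)/(1-\alpha_0)$ of the new one, up to rounding. The estimates for the old round are unchanged, and the added bits are treated like the filling above. Conditions (a)–(c) hold with $\psi(\alpha)=f\psi(\alpha_0)<1-\alpha$.

In all three ranges, Lemma 1 completes the proof. ∎

### Proof of Theorem 3

A round of level $m$ consists of $m2^m$ independent blocks of length $m^2$. A block begins with $m$ fair bits. Each later letter repeats the letter $m$ places before it, except that it is flipped, independently, with probability $p=m^{-1/2}$. As in the two-faced processes of Ryabko and Monarev [16], any $m$ consecutive letters of a block are uniformly distributed. We show that almost every such sequence has the required properties.

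*The number of phrases.* Fix a rational $\varepsilon\in(0,1)$ and let $k=\lceil(1+\varepsilon)m\rceil$. Take a window of length $k$ inside a block of level $m$. It equals a given word with probability at most $2^{-m}(1-p)^{\varepsilon m}$. This bounds the probability of a match with each of the $O(m^42^m)$ windows which end before the block.

There are $O(m^2)$ other earlier windows. To match one of them, each letter must agree with a letter already written, and this has probability at most $(1-p)^k$. So our window has an earlier occurrence with probability $O(m^4e^{-\varepsilon\sqrt m})$.

Apply (B) on each level, and note that an extension of a new window is new. It follows that, in a prefix of length $n$ ending on level $m$, only $o(n)$ windows of length $k$ have earlier occurrences. A phrase of length $\ell$ contains at least $\ell-k$ such windows, so $n-kz(x|_1^n)\le o(n)$. Hence $\liminf r\ge1/(1+\varepsilon)$ for every $\varepsilon$, and $r\to1$.

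*The win of $\rho$.* For a prefix ending on level $m$, now put $s=\lceil m^{1/4}\rceil$ and $k=m+s$. Call a window of length $k+1$ *clean* if it lies in a block of some level $m'\in[m-s,m]$ and has period $m'$.

By Chebyshev's inequality, almost surely every late round has at most $2pT$ flips. On these levels a flip spoils at most $2s+1$ windows, and a block boundary spoils $O(m)$. So all but $o(n)$ cyclic windows are clean. Clean windows take at most $2^{m+1}=o(n)$ values. Therefore $d_k=o(n)$.

Suppose that the first $k$ letters $y_1\ldots y_k$ of a clean window have a second period $m''\in[m-s,m]$. Then $y_{i+\delta}=y_i$ for $i=1,\ldots,s$, where $\delta=|m'-m''|$. For a window inside a block, the probability that this holds for some $\delta\in[1,s]$ is at most $s2^{-s}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $m$ there are at most $2^m$ such windows on the levels $m-s,\ldots,m$.

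Consider the rule which continues the unique period of the context in $[m-s,m]$, and guesses 0 if there is no such unique period. It errs on only $o(n)$ windows, so $H_k=o(1)$ by Fano's inequality. Now (3) and (8) give $L_\rho(x|_1^n)\to1$. ∎
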